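\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\hfill$\Box$\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dg}{dg}

\title{\bf Scenario Approximation of Deterministic LQ Control of It\^o Systems with Random Coefficients:\\ Sharp Threshold and Exact Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic control for an It\^o system with random coefficients is commonly computed by minimizing the average cost of $N$ independent scenarios over controls that are constant on $K$ equal time steps. We analyze this procedure when $N,K\to\infty$ and $K/(NT)\to\gamma$. We treat uniformly convex linear quadratic problems on $[0,T]$ with positive semi-definite weights, bounded state coefficients, and remaining data with moments of all orders. The scenario problem stays uniformly convex, with probability tending to one, if and only if a new system of forward and backward Riccati-type equations is solvable. This happens if and only if $\gamma$ is below a threshold given by an explicit rank formula. Below the threshold we find the weak limit and the oscillation of the computed control, and the exact limits of its reported and true costs. In the limit the procedure solves a different problem, in which every scenario has an additional controller that knows the future. Apart from one degenerate case, which includes uncontrolled diffusion, the reported cost converges to the optimal cost if and only if $K/N\to0$.
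\bigskip

\noindent\textbf{Keywords:} Deterministic optimal control; random coefficients; sample average approximation; coupled Riccati-type equations; random matrices.
\end{abstract}

\section{Introduction}

Linear quadratic (LQ) control goes back to Kalman \cite{Kal} and was carried over to It\^o systems by Wonham \cite{Won}. Bismut \cite{Bis} allowed random coefficients, and Tang \cite{Tang} solved the resulting backward stochastic Riccati equation. In these stochastic problems the control reacts to the noise. Controls that must be fixed in advance were studied by Hu and Tang \cite{HT} for deterministic coefficients, and by Li, Xu and Zhang \cite{LXZ} for random coefficients. Assuming that a Riccati-type system of backward stochastic differential equations (BSDEs) is solvable, \cite{LXZ} gives the optimal control as $u(t)=-\Upsilon_t^{-1}E[M(t,0)x(t)]$, where $\Upsilon_t=E[R_t+D_t'P_tD_t]$.

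Such expectations can seldom be evaluated. The standard substitute is to draw $N$ scenarios and minimize their average cost on a grid of $K$ time steps. For ordinary differential equations with random parameters this method is consistent \cite{PRG}, and under strong convexity it attains the Monte Carlo rate without any grid \cite{MM}; see also \cite{AMS,JM1}. For It\^o systems, consistency on a fixed grid is proved in \cite{LBP}; see \cite{JM2} for recent work on sampling error in time-discretized problems. At the other extreme, pathwise control of a diffusion coefficient degenerates \cite{DFG}, and Reppen and Soner \cite{RS} showed that sufficiently rich policy classes reach the anticipative optimum on a fixed sample. Upper bounds on this overlearning are given in \cite{RS,BCR}.

We study the regime between these extremes, $K/(NT)\to\gamma\in[0,\infty)$. For uniformly convex problems with positive semi-definite weights and the moment conditions of Assumption \ref{a1}, we prove the following.
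\begin{itemize}
\item The matrix $\Upsilon_t$ of \cite{LXZ} is the case $\gamma=0$ of the solution of a new system of Riccati-type equations. This system is solvable exactly when $\gamma<\gamma_c$, where $\gamma_c\in(0,\infty]$ is given by a rank formula (Theorem \ref{t1}).
\item The same inequality is necessary and sufficient for the scenario problem to remain uniformly convex with high probability. When it holds, the Riccati-type equations determine the weak limit of the computed control, its oscillation, its reported cost and its true cost (Theorem \ref{t2}).
\item Unless an explicit constant $\kappa$ vanishes, the computed control is strictly suboptimal in the limit for every $\gamma\in(0,\gamma_c)$, and the reported cost is consistent exactly when $K/N\to0$ (Corollary \ref{c1}).
\end{itemize}
No continuity or Markov property of the coefficients is needed, and the control weight may vanish.

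The proof is motivated by the leave-one-out method for random matrices and high-dimensional regression \cite{SB,DW,HMRT}. The closest results there allow dependent coordinates whose quadratic forms concentrate \cite{BZ}, a random scalar factor in each observation \cite{EK}, or a deterministic variance profile \cite{BDM}. Here one scenario contributes a matrix whose rank may grow with $K$, and its quadratic forms converge to a \emph{random} operator that depends on the whole path. The formula for $\gamma_c$ is an analogue of the subspace conditions for M-estimators of scatter \cite{KT} and for Brascamp--Lieb inequalities \cite{BCCT}. To reach $\gamma_c$ we combine the resolvent analysis with the small-ball method \cite{KM}.

Section 2 formulates the problem, Section 3 contains the results and their proofs, and Section 4 concludes.

\emph{Notation:} A prime denotes transposition and a star the adjoint. The trace and Hilbert--Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\|\cdot\|_{L^p}$ is the $L^p$ norm of a random variable. We put $U=L^2(0,T;\R^m)$. The Banach space $\cB$ consists of the essentially bounded deterministic functions on $[0,T]$ with values in the symmetric $m\times m$ matrices; they act on $U$ by multiplication. We write $g\gg0$ if $g_t\ge\eps I$ a.e.\ for some $\eps>0$. An integral without limits means $\int_0^T dt$. Constants $c,c_p$ do not depend on $N$ or $K$. The space $(\Omega,\mathcal F,\{\mathcal F_t\},\PP)$ satisfies the usual conditions and carries an $\{\mathcal F_t\}$-Brownian motion $w=(w^1,\dots,w^d)$.

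\section{Problem Statement}

The state $x(t)\in\R^n$ is driven by a deterministic control $u\in U$ through
\begin{equation}\label{sys}
dx(t)=[A_tx(t)+B_tu(t)]dt+\sum_{j=1}^d[C^j_tx(t)+D^j_tu(t)]dw^j(t),\qquad x(0)=x_0 .
\end{equation}
Let $\mu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$, so that $Q_T$ below is the terminal weight. The cost is $J(u)=E\ell(u)$, where
\[
\ell(u)=\int_0^Tu(t)'R_tu(t)\,dt+\int_{[0,T]}(x(t)-\xi_t)'Q_t(x(t)-\xi_t)\,\mu(dt).
\]

\begin{assumption}\label{a1}
The processes $A,B,C^j,D^j,Q,R,\xi$ are progressively measurable, $x_0$ is $\mathcal F_0$-measurable, and $Q_t,R_t\ge0$. The processes $A,C^j$ are bounded. The variables $|x_0|$ and $\sup_t(|B_t|+|D^j_t|+|Q_t|+|R_t|+|\xi_t|)$ have moments of all orders.
\end{assumption}

\begin{assumption}\label{a2}
The quadratic part $\langle\cH u,u\rangle$ of $J$ satisfies $\cH\ge\delta I$ on $U$ for some $\delta>0$.
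\end{assumption}

\begin{problem}\label{p1}
Minimize $J$ over $U$.
\end{problem}

Its minimizer, state and value are denoted by $u^*$, $x^*$ and $J^*$. The problem of \cite{LXZ} has $d=1$, $\xi=0$ and bounded data.

Divide $[0,T]$ into intervals $I_1,\dots,I_K$ of length $h=T/K$, and let $U_K\subset U$ consist of the functions that are constant on each $I_k$. A \emph{scenario} is a copy of $(w,x_0,A,B,C,D,Q,R,\xi)$. Take independent scenarios, solve (\ref{sys}) exactly in each, and mark by a subscript $i$ the objects built from the $i$th one.

\begin{problem}\label{p2}
Minimize $N^{-1}\sum_{i=1}^N\ell_i(u)$ over $u\in U_K$.
\end{problem}

This objective is a nonnegative quadratic polynomial on a finite-dimensional space. Let $\langle\hat\cH u,u\rangle$ be its quadratic part, $\hat u$ its minimizer of least norm, and $\hat V$ its minimum. We call $\hat V$ the \emph{reported cost} and $J(\hat u)$ the \emph{true cost}.

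\begin{remark}
Random coefficients also cover adapted policies $\Psi_t\theta(t)$, where $\Psi$ is a given matrix of adapted features and $\theta$ is deterministic. Indeed, $\theta$ is a deterministic control for the coefficients $B\Psi$, $D^j\Psi$, $\Psi'R\Psi$. Whenever these satisfy Assumptions \ref{a1} and \ref{a2}, the results below describe Monte Carlo training of such a policy with one parameter vector per time step. Quadratic hedging with fixed basis functions is an example.
\end{remark}

\section{Main Result}

We first rewrite the cost. Let $d\Phi_t=A_t\Phi_tdt+\sum_jC_t^j\Phi_tdw^j$, $\Phi_0=I$, and put
\[
\alpha_t=\Phi_t^{-1}\Big(B_t-\sum_jC^j_tD^j_t\Big),\qquad \beta^j_t=\Phi_t^{-1}D^j_t,\qquad F_t=Q_t^{1/2}\Phi_t .
\]
The suprema of these processes have moments of all orders. By It\^o's formula, $x(t)=\Phi_t(x_0+z^u_t)$ with
$z^u_t=\int_0^t\alpha u\,ds+\sum_j\int_0^t\beta^ju\,dw^j$.
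In $\cY=L^2(\mu;\R^n)$ define $a(t)=F_tx_0-Q_t^{1/2}\xi_t$ and $(Lu)(t)=F_tz^u_t$. Then, using the Burkholder--Davis--Gundy (BDG) inequality for the estimate,
\begin{equation}\label{L}
\ell(u)=\langle Ru,u\rangle+\|a+Lu\|^2,\qquad
\big\|\sup_t|z^u_t|\big\|_{L^p}+\|Lu\|_{L^p}\le c_p\|u\| .
\end{equation}
Whenever we write $L^*$ or $\|L\|_2$, the operator $L$ is restricted to $U_K$. By (\ref{L}), the $L^p$ norm of $\|L\|_2^2$ is at most $c_pK$.

Define $f_t:\R^n\to\cY$ by $(f_t\zeta)(s)=1_{\{s\ge t\}}F_s\zeta$, and let $b^j_t=f_t\beta^j_t$. For a bounded $m\times m$ matrix function $Z$ and a bounded operator $X$ on $\cY$, set
\[
\cW(Z)=\sum_j\int b^j_tZ_tb^{j*}_t,\qquad \cW^*(X)_t=\sum_jb^{j*}_tXb^j_t .
\]
Both random maps preserve positivity. The variable $\Theta=\sup_t\sum_j\|b^j_t\|_2^2$ has moments of all orders, and
\[
\|\cW(Z)\|_1\le\Theta\int|Z|,\qquad \tr(X\cW(Z))=\int\tr(\cW^*(X)Z).
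\]
With $\bar R_t=ER_t$, put
\[
\Upsilon_t=\bar R_t+E\cW^*(I)_t=E\Big[R_t+\sum_jD^{j\prime}_tP_tD^j_t\Big].
\]
Here $P_t=E[\int_{[t,T]}(\Phi_s\Phi_t^{-1})'Q_s\Phi_s\Phi_t^{-1}\mu(ds)\mid\mathcal F_t]$ is the solution of the linear matrix BSDE in \cite{LXZ}, so $\Upsilon$ is the matrix used there.

An operator $X$ on $U_K$ has $m\times m$ blocks $X_{kl}$ with respect to the functions $h^{-1/2}1_{I_k}$. Let $\dg X$ be the step function equal to $X_{kk}$ on $I_k$, so that $\int\tr\dg X=h\tr X$. Let $\pi_K$ denote averaging over each $I_k$, for vector and matrix functions alike. The following estimate is the basis of the analysis.

\begin{lemma}\label{l1}
Under Assumption \ref{a1}, let $X$ be a deterministic operator on $U_K$, and put $\Delta(X)=LXL^*-h^{-1}\cW(\dg X)$. Then, for $2\le p<\infty$,
\begin{equation}\label{quad}
\big\|\,\|\Delta(X)\|_2+|\tr\Delta(X)|\,\big\|_{L^p}\le c_p\|X\|_2 .
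\end{equation}
Moreover, $\cH-\Upsilon$ is a Hilbert--Schmidt operator on $U$.
\end{lemma}
\emph{Proof.} Let $Y_k(t)=h^{-1/2}\int_0^t1_{I_k}(\alpha\,d\tau+\sum_j\beta^jdw^j)$. The kernel of $\Delta(X)$ is $F_t\Delta_{t,s}F_s'$, where
\[
\Delta_{t,s}=\sum_{k,l}Y_k(t)X_{kl}Y_l(s)'-h^{-1}\sum_j\int_0^{t\wedge s}\beta^j(\dg X)\beta^{j\prime}d\tau .
\]
The last term is the quadratic covariation in It\^o's product rule for the processes stopped at $t$ and $s$. Hence
\[
\Delta_{t,s}=\sum_k\int_0^tdY_k(\tau)\,Z_k(\tau\wedge s)+\sum_l\int_0^s\tilde Z_l(\tau\wedge t)\,dY_l(\tau)',
\]
with $Z_k=\sum_lX_{kl}Y_l'$ and $\tilde Z_l=\sum_kY_kX_{kl}$.

Each row of $Z_k$ is of the form $(z^u)'$. Thus (\ref{L}) gives $\|\sup|Z_k|\|^2_{L^{2p}}\le c_p\sum_l|X_{kl}|^2$, and $\bar Z=(\sum_k\sup|Z_k|^2)^{1/2}$ satisfies $\|\bar Z\|_{L^{2p}}\le c_p\|X\|_2$. In the first sum, the drift part is at most $\sqrt T\sup|\alpha|\,\bar Z$, and the martingale part has quadratic variation at most $c\sum_j\sup|\beta^j|^2\bar Z^2$. The second sum is treated in the same way. The BDG and H\"older inequalities give $\|\Delta_{t,s}\|_{L^p}\le c_p\|X\|_2$, uniformly in $t,s$. Multiply by $\sup|F|^2$ and integrate, once against $\mu\otimes\mu$ and once along the diagonal. This proves (\ref{quad}).

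Finally, $E\tr\Delta(X)=\tr(X\pi_K(\cH-\Upsilon)\pi_K)$ for all $X$. So $\|\pi_K(\cH-\Upsilon)\pi_K\|_2\le c$ for all $K$, and $\pi_K\to I$ strongly. \eop

By Weyl's theorem, $\cH$ and $\Upsilon$ have the same essential spectrum. The spectrum of a multiplication operator on $U$ is entirely essential. Thus Assumption \ref{a2} implies $\Upsilon\ge\delta I$. In fact, it is equivalent to $\Upsilon\gg0$ together with unique solvability of Problem \ref{p1}.

We shall need to vary the control weight. Call $r\in\cB$ a \emph{weight} if $r\ge0$ and the form $\langle ru,u\rangle+E\|Lu\|^2$ is coercive. Thus $\bar R$ and every $r\gg0$ are weights. As above, every weight satisfies $r+E\cW^*(I)\gg0$. Moreover, for any random variable $0<\theta\le1$,
\begin{equation}\label{pos}
r+E\cW^*(\theta I)\gg0,\qquad \langle ru,u\rangle+E[\theta\|Lu\|^2]\ \text{ is coercive.}
\end{equation}
Both claims follow from the bound $E[\theta Y]\ge\eps\{EY-(EY^2\,\PP(\theta<\eps))^{1/2}\}$ for $Y\ge0$. Apply it to $Y=\zeta'(r_t+\cW^*(I)_t)\zeta$ with $|\zeta|=1$, and to $Y=\langle ru,u\rangle+\|Lu\|^2$ with $\|u\|=1$.

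For $\gamma\ge0$ we now introduce the \emph{coupled Riccati-type equations}
\begin{align}
-\dot\Pi_t&=\tilde Q_t-\Pi_t\tilde D_t\Pi_t,\qquad \Pi_T=\tilde Q_T,\label{r1}\\
\dot\Sigma_t&=\tilde D_t-\Sigma_t\tilde Q_t\Sigma_t,\qquad \Sigma_0=0,\label{r2}\\
\Gamma_t&=E\Big[R_t+\sum_j\beta^{j\prime}_t(I+\Pi_t\Sigma_t)^{-1}\Pi_t\beta^j_t\Big],\label{r3}
\end{align}
where $\tilde Q_t=\Phi_t'Q_t\Phi_t$ and $\tilde D_t=\gamma\sum_j\beta^j_t\Gamma_t^{-1}\beta^{j\prime}_t$. Given $\Gamma\gg0$, equations (\ref{r1}) and (\ref{r2}) are classical control and filter Riccati equations, solved path by path. A \emph{solution} of the system is a deterministic $\Gamma\in\cB$, $\Gamma\gg0$, that satisfies (\ref{r3}). For $\gamma=0$ the solution is $\Gamma=\Upsilon$.

For $0\le g\in\cB$ let $\rho(g)=(I+\gamma\cW(g))^{-1}$. It decreases in $g$, and
\[
\theta(g)I\le\rho(g)\le I,\qquad \theta(g)=\Big(1+\gamma\Theta\int\tr g\Big)^{-1}.
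\]
For a weight $r$ consider the equation
\begin{equation}\label{fp}
g^{-1}=r+E\cW^*(\rho(g)),\qquad g\in\cB,\quad g\gg0 .
\end{equation}

\begin{lemma}\label{l2}
Under Assumptions \ref{a1} and \ref{a2} the following hold.

\noindent(a) $\Gamma$ solves (\ref{r1})--(\ref{r3}) if and only if $g=\Gamma^{-1}$ solves (\ref{fp}) with $r=\bar R$.

\noindent(b) Equation (\ref{fp}) has at most one solution, and it has one if $r\gg0$. The solution decreases in $r$ and increases in $\gamma$.

\noindent(c) Let $g$ solve (\ref{fp}) and put $\rho=\rho(g)$. The operator
\[
\cM Z=g^{-1}Zg^{-1}-\gamma E\cW^*(\rho\,\cW(Z)\rho)
\]
is invertible on $\cB$, its inverse preserves positivity, and $\cM g=r+E\cW^*(\rho^2)$. The solution persists under small changes of $r$ in $\cB$ and is a $C^1$ function of $r$ with derivative $-\cM^{-1}$.
\end{lemma}
\emph{Proof.} (a) Fix $t<T$ and $\zeta\in\R^n$. Let $y=\rho(\Gamma^{-1})f_t\zeta$ and $p_s=f_s^*y$. Since $\gamma\cW(\Gamma^{-1})=\int f_s\tilde D_sf_s^*$, we have $y(s)=F_sz_s$ with $z_s=1_{\{s\ge t\}}\zeta-\int_0^s\tilde Dp\,d\tau$. Also $\dot p=-\tilde Qz$ and $p_T=\tilde Q_Tz_T$.

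On $[t,T]$ the function $v=p-\Pi z$ satisfies $\dot v=\Pi\tilde Dv$ and $v_T=0$. On $[0,t)$ the function $v=z+\Sigma p$ satisfies $\dot v=-\Sigma\tilde Qv$ and $v_0=0$. Both vanish, so $p_t=\Pi_t(\zeta-\Sigma_tp_t)$. Therefore $f_t^*\rho(\Gamma^{-1})f_t=(I+\Pi_t\Sigma_t)^{-1}\Pi_t$, which proves (a). This is the two-filter formula of linear smoothing \cite{FP}.

(b) Let $g_1,g_2$ be solutions, and let $\tau$ be the least number with $g_1\le\tau g_2$. If $\tau>1$, functional calculus gives
\[
\rho(g_1)\ge\rho(\tau g_2)\ge\tau^{-1}\rho(g_2)+(\tau-1)\tau^{-2}\rho(g_2)^2 .
\]
By (\ref{pos}),
\[
g_1^{-1}-\tau^{-1}g_2^{-1}\ge(\tau-1)\tau^{-2}\big(r+E\cW^*(\rho(g_2)^2)\big)\gg0,
\]
which contradicts the minimality of $\tau$. So $g_1\le g_2$, and by symmetry $g_1=g_2$.

The iteration $g^{(0)}=0$, $g^{(k+1)}=(r+E\cW^*(\rho(g^{(k)})))^{-1}$ is well defined by (\ref{pos}), and it is increasing. It is bounded by any solution, and by $r^{-1}$ if $r\gg0$. When bounded, it converges to a solution by dominated convergence. Each iterate has the stated monotonicity in $r$ and $\gamma$.

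(c) The formula for $\cM g$ follows from $\gamma\rho\cW(g)\rho=\rho-\rho^2$, and then $\cM g\gg0$ by (\ref{pos}). The map $\mathcal KZ=Z-g(\cM Z)g$ preserves positivity and satisfies $\mathcal Kg\le(1-\eps)g$ for some $\eps>0$. It is therefore a strict contraction for the equivalent norm $\|g^{-1/2}Zg^{-1/2}\|_\infty$, and $\cM^{-1}Z=\sum_{k\ge0}\mathcal K^k(gZg)$.

By the resolvent identity and the moments of $\Theta$, the map $g\mapsto\rho(g)$ is $C^1$ from $\{g\gg0\}$ into every $L^p$, in operator norm. Its derivative is $-\gamma\rho\cW(\cdot)\rho$. So $g\mapsto g^{-1}-E\cW^*(\rho(g))$ has derivative $-\cM$, and the implicit function theorem applies. \eop

Let $\mathfrak S$ be the set of $S\in\cB$ such that each $S_t$ is an orthogonal projection, $\bar R_tS_t=0$, and $\int\tr S>0$. Define, with $\inf\emptyset=\infty$,
\begin{equation}\label{gc}
\gamma_c=\inf_{S\in\mathfrak S}\ \frac{E\,\rank\cW(S)}{\int_0^T\rank S_t\,dt}.
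\end{equation}
The denominator counts unpenalized control directions. The numerator is the mean dimension of the space of outputs that these directions reach, through $D$, in one scenario. If $\bar R_t>0$ a.e., then $\gamma_c=\infty$.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2} we have $\gamma_c>0$. The coupled Riccati-type equations (\ref{r1})--(\ref{r3}) have a solution if and only if $\gamma<\gamma_c$, and the solution is unique.
\end{theorem}
\emph{Proof.} Uniqueness is part of Lemma \ref{l2}. We repeatedly use the identity $I-\rho=\gamma\rho^{1/2}\cW(g)\rho^{1/2}$ for $\rho=\rho(g)$.

\emph{Sufficiency:} Let $\gamma<\gamma_c$. Let $g^\eta$ solve (\ref{fp}) with $r=\bar R+\eta I$, and put $\rho^\eta=\rho(g^\eta)$. As $\eta\downarrow0$ along a sequence, $(g^\eta)^{-1}$ decreases to some $\Gamma^0\ge0$, and $\rho^\eta$ decreases strongly to some $\rho^0\ge0$. The limits satisfy
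\[
\Gamma^0=\bar R+E\cW^*(\rho^0).
\]
Since $E\tr(I-\rho^\eta)=\gamma\int\tr(g^\eta E\cW^*(\rho^\eta))\le\gamma mT$, the operator $I-\rho^0$ is a.s.\ of trace class. In particular $\nu_0=\dim\ker\rho^0$ is finite. Let $S_t$ be the projection onto $\ker\Gamma^0_t$. Then $\bar RS=0$ and $E\tr(\rho^0\cW(S))=0$, so
\begin{equation}\label{k1}
\rank\cW(S)\le\nu_0\quad\text{a.s.}
\end{equation}

Next we bound $E\nu_0$. Fix $M>0$ and let $g^+=g^\eta1_{(M,\infty)}(g^\eta)$. From $g^\eta\le g^++MI$ we obtain
\begin{equation}\label{split}
\gamma(\rho^\eta)^{1/2}\cW(g^+)(\rho^\eta)^{1/2}\ge I-(1+\gamma MT\Theta)\rho^\eta .
\end{equation}
The left side is positive semi-definite, so its trace is at least that of its compression to $\ker\rho^0$. By (\ref{split}), the lower limit of this trace as $\eta\downarrow0$ is at least $\nu_0$. Its expectation is
\[
\gamma\int\tr(g^+E\cW^*(\rho^\eta))\le\gamma\int\tr(g^+(g^\eta)^{-1})=\gamma\int\rank g^+\le\gamma\int n_M ,
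\]
where $n_M(t)$ is the number of eigenvalues of $\Gamma^0_t$ below $1/M$. Apply Fatou's lemma and then let $M\to\infty$. This gives
\begin{equation}\label{k2}
E\nu_0\le\gamma\int\tr S .
\end{equation}

If $\int\tr S>0$, then (\ref{k1}) and (\ref{k2}) give $\gamma_c\le\gamma$, a contradiction. So $S=0$, and $\nu_0=0$ a.s.\ by (\ref{k2}). Being an injective compact perturbation of $I$, the operator $\rho^0$ satisfies $\rho^0\ge\theta I$ for a random $\theta>0$. By (\ref{pos}), $\Gamma^0\gg0$. Thus $g^\eta$ increases to the bounded function $(\Gamma^0)^{-1}$, which solves (\ref{fp}) with $r=\bar R$.

\emph{Necessity:} Let $g=\Gamma^{-1}$ be a solution, and put $\rho=\rho(g)$, $\theta=\theta(g)$. Fix $S\in\mathfrak S$ and put $\nu=\rank\cW(S)$. The variable $\tr\cW(S)/\int\tr S$ is at most $\Theta$, and its mean is $\int\tr(S\Upsilon)/\int\tr S\ge\delta$. Hence $\PP(\nu\ge1)\ge\delta^2/E\Theta^2$.

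Let $\tilde g$ be the pseudo-inverse of $S\Gamma S$. Then $\Gamma^{1/2}\tilde g\Gamma^{1/2}$ is an orthogonal projection of the same rank as $S$. So $\tilde g\le g$ and $\tr(\tilde g\Gamma)=\tr S$. Also $\bar R\tilde g=0$, and $\cW(\tilde g)$ has rank $\nu$. The operator $\gamma\rho^{1/2}\cW(\tilde g)\rho^{1/2}$ is at most $I-\rho\le(1-\theta)I$. Therefore, if $E\nu<\infty$,
\[
\gamma\int\tr S=E\tr\big(\gamma\rho^{1/2}\cW(\tilde g)\rho^{1/2}\big)\le E\nu-E[\theta1_{\{\nu\ge1\}}]\le E\nu-\frac{\PP(\nu\ge1)^2}{E\theta^{-1}} .
\]
Divide by $\int\tr S\le mT$ and take the infimum over $S$. We get
\begin{equation}\label{gap}
\gamma_c\ge\gamma+c_0\Big(1+\gamma\int\tr g\Big)^{-1},
\end{equation}
with $c_0>0$ independent of $\gamma$. Since $\Upsilon$ is a solution for $\gamma=0$, this also proves $\gamma_c>0$. \eop

We now define the limits of Problem \ref{p2}. Let $r$ be a weight for which (\ref{fp}) has a solution $g$, and put $\rho=\rho(g)$. For $\phi\in U$ let
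\begin{equation}\label{lim}
V(r,\phi)=\min_{u\in U}\big\{\langle ru,u\rangle+2\langle\phi,u\rangle+E\langle a+Lu,\rho(a+Lu)\rangle\big\}.
\end{equation}
By (\ref{pos}) this problem is uniformly convex. Let $u^r$ be its minimizer for $\phi=0$, and set
\begin{equation}\label{Lam}
y^r=\rho(a+Lu^r),\qquad \Lambda^r=\gamma\,\cM^{-1}E\cW^*(y^r\otimes y^r)\ge0 .
\end{equation}
By Lemma \ref{l2}(c), $V(r,\phi)$, $u^r\in U$ and $\Lambda^r\in\cB$ depend continuously on $r$. For $r=\bar R$ and $\gamma<\gamma_c$ we write $V_\gamma,u_\gamma,y_\gamma,\Lambda$ for $V(r,0),u^r,y^r,\Lambda^r$.

\begin{remark}\label{rem2}
For $\gamma>0$, completing the square gives
\[
\langle y,\rho y\rangle=\min_{v^1,\dots,v^d\in U}\Big\{\Big\|y+\sum_j\int b^j_tv^j(t)\Big\|^2+\frac1\gamma\sum_j\langle\Gamma v^j,v^j\rangle\Big\}.
\]
So $V_\gamma$ is the value of a mixed control problem, and $u_\gamma$ is the deterministic part of its solution. Besides $u$ there are controls $v^j$, which add $\Phi_t\int_0^t\Phi_s^{-1}\sum_jD^j_sv^j(s)ds$ to the state and carry the weight $\Gamma/\gamma$. Unlike the random controller of \cite{HT}, they are chosen with knowledge of the entire scenario.
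\end{remark}

We first treat a deterministic weight $r\gg0$. Let
\[
\hat V(r,\phi)=\min_{u\in U_K}\Big\{\langle ru,u\rangle+2\langle\phi,u\rangle+\frac1N\sum_i\|a_i+L_iu\|^2\Big\},\qquad
G=\Big(\pi_Kr+\frac1N\sum_iL_i^*L_i\Big)^{-1},
\]
and let $\hat u^r$ be the minimizer for $\phi=0$.

\begin{lemma}\label{l3}
Under Assumptions \ref{a1} and \ref{a2}, let $r\gg0$, $N,K\to\infty$ and $K/(NT)\to\gamma\in[0,\infty)$. Let $g$ solve (\ref{fp}). Then for all $Z\in\cB$ and $\phi\in U$, in probability,
\begin{gather}
\int\tr(Z\dg G)\to\int\tr(Zg),\qquad \hat V(r,\phi)\to V(r,\phi),\label{m1}\\
\langle\phi,\hat u^r\rangle\to\langle\phi,u^r\rangle,\qquad
\langle Z\hat u^r,\hat u^r\rangle\to\langle Zu^r,u^r\rangle+\int\tr(Z\Lambda^r).\label{m2}
\end{gather}
\end{lemma}
\emph{Proof.} Note that $K\le cN$ and $1/(Nh)\to\gamma$. We use the Efron--Stein inequality in the form $E\|X-EX\|^2\le\sum_iE\|X-X^{(i)}\|^2$, where $X$ is Hilbert space valued and $X^{(i)}$ does not depend on scenario $i$.

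\emph{Step 1: removing one scenario.} Let $G_i$ be $G$ with the $i$th term of the sum deleted. Put $\hat\rho=(I+N^{-1}L_1G_1L_1^*)^{-1}$ and $g_N=E\dg G_1$. Then
\[
0\le G\le G_i\le cI,\qquad G_i-G\le N^{-1}G_iL_i^*L_iG_i,\qquad GL_1^*=G_1L_1^*\hat\rho .
\]
Thus $\|h\tr(G_i-G)\|_{L^p}\le c_p/N$. The same bound holds when a second scenario is deleted from $G_1$. Applying the Efron--Stein inequality, with scenario 1 frozen in the last estimate, we obtain
\begin{equation}\label{ES}
\int|E\dg G-g_N|\le\frac cN,\qquad \operatorname{Var}\int\tr(Z\dg G)\le\frac cN,\qquad E\|\cW_1(\dg G_1-g_N)\|_2^2\le\frac cN .
\end{equation}
Since $G_1$ is independent of scenario 1 and $\|G_1\|_2\le c\sqrt K$, Lemma \ref{l1} gives $N^{-1}\|\Delta_1(G_1)\|_2\to0$ in $L^2$.

Pass to any subsequence along which $g_N$ converges weak$^*$ in $L^\infty$, say to $g_\infty\ge0$. The map $t\mapsto b^j_t(\cdot)b_t^{j*}$ is Bochner integrable in trace norm, so $\cW_1(g_N)\to\cW_1(g_\infty)$ in trace norm a.s. Altogether $N^{-1}L_1G_1L_1^*\to\gamma\cW_1(g_\infty)$ in probability, in Hilbert--Schmidt norm. As $0\le\hat\rho\le I$,
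\begin{equation}\label{rho}
\|\hat\rho-\rho_1(g_\infty)\|\to0\quad\text{in }L^p\text{ for every }p<\infty .
\end{equation}

\emph{Step 2: the fixed point equation.} Let $Z$ be a bounded matrix function, not necessarily symmetric, and put $Z_K=\pi_KZ$. Multiply the identity $I=G\,\pi_Kr+N^{-1}\sum_iGL_i^*L_i$ by $hZ_K$ and take the expected trace. By exchangeability,
\begin{equation}\label{dy}
\int\tr Z=\int\tr\big(Z_K(E\dg G)\pi_Kr\big)+E\tr\big(\hat\rho\,\cW_1(Z_K\dg G_1)\big)+hE\tr\big(\hat\rho\,\Delta_1(Z_KG_1)\big).
\end{equation}
We have $|\tr(\hat\rho\Delta)|\le|\tr\Delta|+\|I-\hat\rho\|_2\|\Delta\|_2$, and $\|I-\hat\rho\|_2\le c\|L_1\|_2^2/N$ is bounded in $L^2$. By Lemma \ref{l1}, the last term of (\ref{dy}) is $O(h\sqrt K)$, which tends to zero. By (\ref{rho}) and independence, the middle term equals $\int\tr(Z_Kg_NE\cW^*(\rho(g_\infty)))+o(1)$. Since $Z_K\to Z$ and $\pi_Kr\to r$ in $L^2(0,T)$, the limit of (\ref{dy}) is
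\[
\int\tr Z=\int\tr\big(Zg_\infty\{r+E\cW^*(\rho(g_\infty))\}\big).
\]
So $g_\infty$ solves (\ref{fp}), and $g_\infty=g$ by Lemma \ref{l2}. Hence $g_N\to g$ weak$^*$ and (\ref{rho}) hold along the whole sequence. With (\ref{ES}) this proves the first limit in (\ref{m1}).

\emph{Step 3: the value.} Let $\tilde u$ attain $\hat V(r,\phi)$, and let $\tilde u_i$ be the minimizer when the $i$th term is deleted. Comparison with $u=0$ shows that $\tilde u$ and $\tilde u_i$ are bounded in every $L^p$. The deletion lowers the minimum by an amount between $0$ and $N^{-1}\|a_i+L_i\tilde u_i\|^2$. By independence, (\ref{L}) and the Efron--Stein inequality, $\operatorname{Var}\hat V(r,\phi)\le c/N$. It remains to compute the mean.

With $y_i=a_i+L_i\tilde u$, the optimality conditions give
\begin{gather}
\langle r\tilde u+\phi,\psi\rangle+\frac1N\sum_i\langle y_i,L_i\psi\rangle=0\quad(\psi\in U_K),\qquad
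\hat V(r,\phi)=\langle\phi,\tilde u\rangle+\frac1N\sum_i\langle y_i,a_i\rangle,\label{o1}\\
\tilde u=\tilde u_1-N^{-1}G_1L_1^*y_1,\qquad y_1=\hat\rho\,(a_1+L_1\tilde u_1).\label{o2}
\end{gather}
In particular $E\|\tilde u-\tilde u_1\|\le c\sqrt K/N$. Put $\bar u=E\tilde u_1$ and $\rho=\rho(g)$. Take expectations in (\ref{o1}), and use (\ref{o2}), (\ref{rho}) and the independence of $\tilde u_1$ from scenario 1. Uniformly in deterministic $\psi\in U_K$,
\begin{align*}
\langle r\bar u+\phi,\psi\rangle+E\langle\rho(a+L\bar u),L\psi\rangle&=o(1)\|\psi\|,\\
E\hat V(r,\phi)&=\langle\phi,\bar u\rangle+E\langle\rho(a+L\bar u),a\rangle+o(1).
\end{align*}
The minimizer $u$ and the value of (\ref{lim}) satisfy the same two relations without error terms. Subtract the first relations and take $\psi=\bar u-\pi_Ku$. Since $\pi_Ku\to u$, coercivity gives $\bar u\to u$ in $U$. Then $E\hat V(r,\phi)\to V(r,\phi)$, which completes (\ref{m1}).

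\emph{Step 4: the control.} For small $s$ of either sign, $r+sZ\gg0$ and
\[
\hat V(r+sZ,s\phi)-\hat V(r,0)\le s\big(\langle Z\hat u^r,\hat u^r\rangle+2\langle\phi,\hat u^r\rangle\big).
\]
By Lemma \ref{l2}(c), $V(r+sZ,s\phi)$ is differentiable at $s=0$. Use (\ref{m1}) and let $s\to0$ from both sides. It follows that the bracket on the right converges in probability to this derivative.

The derivative of $g$ is $-\cM^{-1}Z$, so that of $\rho$ is $\gamma\rho\cW(\cM^{-1}Z)\rho$. By the envelope theorem, the derivative of $V$ is
\[
\langle Zu^r,u^r\rangle+2\langle\phi,u^r\rangle+\gamma\int\tr\big(\cM^{-1}Z\cdot E\cW^*(y^r\otimes y^r)\big).
\]
The operator $\cM$ is symmetric for the pairing $\int\tr(Z_1Z_2)$, so the last term is $\int\tr(Z\Lambda^r)$. Taking $Z=0$ and then $\phi=0$ proves (\ref{m2}). \eop

We can now describe Problem \ref{p2} itself, whose control weight may be random and singular.

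\begin{theorem}\label{t2}
Under Assumptions \ref{a1} and \ref{a2}, let $N,K\to\infty$ with $K/(NT)\to\gamma\in[0,\infty)$. There is $\eps>0$ with $\PP(\hat\cH\ge\eps I)\to1$ if and only if $\gamma<\gamma_c$. For $\gamma\ge\gamma_c$ the least eigenvalue of $\hat\cH$ tends to zero in probability.

If $\gamma<\gamma_c$, then for all $\phi\in U$ and $Z\in\cB$ the computed control satisfies
\begin{equation}\label{T1}
\langle\phi,\hat u-u_\gamma\rangle\to0,\qquad \langle Z(\hat u-u_\gamma),\hat u-u_\gamma\rangle\to\int_0^T\tr(Z_t\Lambda_t)\,dt,
\end{equation}
and the reported and true costs satisfy
\begin{equation}\label{T2}
\hat V\to V_\gamma,\qquad J(\hat u)\to J_\gamma:=J(u_\gamma)+\int_0^T\tr(\Upsilon_t\Lambda_t)\,dt .
\end{equation}
All limits are in probability.
\end{theorem}
\emph{Proof.} Let $\bar\cH=\pi_K\bar R+N^{-1}\sum_iL_i^*L_i$. The difference $\hat\cH-\bar\cH$ is block diagonal. Each block is an average of $N$ independent centered matrices with bounded fourth moments. Hence
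\begin{equation}\label{RR}
E\|\hat\cH-\bar\cH\|^4\le cK/N^2\to0 ,
\end{equation}
and it is enough to prove the eigenvalue statements for $\bar\cH$.

\emph{Sufficiency:} Choose $\sigma\in(0,1)$ with $\gamma'=\gamma/(1-\sigma)<\gamma_c$. Split the scenarios into a first group of size $N_1=\lceil(1-\sigma)N\rceil$ and a second group of size $N_2=N-N_1$. For $0<\eta\le\delta/2$ let
\[
\cH_1=\pi_K\bar R+\frac1{N_1}\sum_{i\le N_1}L_i^*L_i,\qquad G=(\cH_1+\eta I)^{-1},\qquad
\mathcal E=\{u\in U_K:\langle G^{-1}u,u\rangle\le2\eta\}.
\]
The ellipsoid $\mathcal E$ contains every unit vector with $\langle\cH_1u,u\rangle\le\eta$. We show that the second group controls all of these vectors.

By Theorem \ref{t1}, equation (\ref{fp}) with parameters $(\gamma',\bar R)$ has a solution. By Lemma \ref{l2}(b), it dominates the solution for $(\gamma',\bar R+\eta I)$. Lemma \ref{l3} therefore gives $\PP(\tr G\le c_1N_2)\to1$, with $c_1$ independent of $\eta$.

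Let $\chi(y)=\min(\|y\|,1)$. A unit vector $u\in\mathcal E$ has $\langle\bar Ru,u\rangle\le\eta$, so $E\|Lu\|^2\ge\delta/2$. By (\ref{L}) and the Paley--Zygmund inequality, $E\chi(Lu)\ge c_2$, where $c_2>0$ is independent of $\eta$. Condition on the first group, and consider
\[
X=\sup_{u\in\mathcal E}\Big(E\chi(Lu)-\frac1{N_2}\sum_{i>N_1}\chi(L_iu)\Big).
\]
Let $(\psi_k)$ be an orthonormal basis of $\cY$, and let $s_i,s_{ik}$ be independent random signs. For a $1$-Lipschitz function $\chi$, the vector contraction inequality \cite{Mau} states that
\[
E\sup_u\sum_is_i\chi(L_iu)\le\sqrt2\,E\sup_u\sum_{i,k}s_{ik}\langle L_iu,\psi_k\rangle .
\]
The vector $\zeta=\sum_{i>N_1}\sum_ks_{ik}L_i^*\psi_k$ has covariance $N_2EL^*L\le cN_2I$. Also $\sup_{u\in\mathcal E}\langle\zeta,u\rangle=(2\eta\langle G\zeta,\zeta\rangle)^{1/2}$. Symmetrization thus gives $EX\le c(\eta\tr G/N_2)^{1/2}$, with $c$ independent of $\eta$. Changing one scenario changes $X$ by at most $1/N_2$, so $\operatorname{Var}X\le1/N_2$. Hence we can fix $\eta$ so small that $\PP(X\le c_2/2)\to1$.

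On this event, every unit vector $u\in U_K$ satisfies
\[
\langle\cH_1u,u\rangle>\eta\qquad\text{or}\qquad\frac1{N_2}\sum_{i>N_1}\|L_iu\|^2\ge\frac{c_2^2}{4}.
\]
Since $N_1/N\to1-\sigma$ and $N_2/N\to\sigma$, we conclude from (\ref{RR}) that $\PP(\hat\cH\ge\eps I)\to1$ for some $\eps>0$.

We turn to the limits, with $\eps$ now fixed. Let $r=\bar R+\eta I$ for an arbitrary $\eta>0$. By (\ref{RR}), with probability tending to one, the objectives defining $\hat V$ and $\hat V(r,0)$ differ by a quadratic form of norm at most $2\eta$. If also $\hat\cH\ge\eps I$, then
\[
\|\hat u-\hat u^r\|\le2\eta\eps^{-1}\|\hat u^r\|,\qquad|\hat V-\hat V(r,0)|\le2\eta\max(\|\hat u\|^2,\|\hat u^r\|^2).
\]
Apply Lemma \ref{l3}, and then let $\eta\downarrow0$. The quantities $u^r$, $\Lambda^r$ and $V(r,0)$ are continuous at $r=\bar R$. This proves (\ref{T1}) and $\hat V\to V_\gamma$.

Finally let $e=\hat u-u_\gamma$, so that
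\[
J(\hat u)=J(u_\gamma)+\langle\nabla J(u_\gamma),e\rangle+\langle(\cH-\Upsilon)e,e\rangle+\langle\Upsilon e,e\rangle .
\]
By (\ref{T1}), $e$ is bounded and tends weakly to zero, in probability. Since $\cH-\Upsilon$ is compact by Lemma \ref{l1}, the two middle terms tend to zero. The last term tends to $\int\tr(\Upsilon\Lambda)$ by (\ref{T1}).

\emph{Necessity:} Suppose that $\PP(\bar\cH\ge\eps I)\ge\eps$ along a subsequence, for some $\eps>0$. On this event $\dg(\bar\cH+\eta I)^{-1}\le\eps^{-1}I$. Let $g^\eta$ solve (\ref{fp}) with $r=\bar R+\eta I$. The first limit in (\ref{m1}), used for all $Z\ge0$, shows that $g^\eta\le\eps^{-1}I$ for every $\eta>0$. The increasing limit of $g^\eta$ as $\eta\downarrow0$ then solves (\ref{fp}) with $r=\bar R$. By Theorem \ref{t1}, $\gamma<\gamma_c$. \eop

To compare Problems \ref{p1} and \ref{p2}, define the pathwise costate $\lambda$ and a constant $\kappa$ by
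\[
\lambda_t=\int_{[t,T]}(\Phi_s\Phi_t^{-1})'Q_s(x^*(s)-\xi_s)\,\mu(ds),\qquad
\kappa=E\int_0^T\sum_j\lambda_t'D^j_t\Upsilon_t^{-1}D^{j\prime}_t\lambda_t\,dt .
\]
The costate of the maximum principle is $p(t)=E[\lambda_t\mid\mathcal F_t]$. So $\kappa>0$ as soon as some $D^{j\prime}p$ is not a.e.\ zero, while $\kappa=0$ if $D=0$.

\begin{corollary}\label{c1}
Under Assumptions \ref{a1} and \ref{a2} the following hold, with $N,K\to\infty$ and limits in probability.

\noindent(a) Let $0<\gamma<\gamma_c$. If $\kappa>0$, then $V_\gamma<J^*<J_\gamma$. If $\kappa=0$, the three numbers coincide. As $\gamma\downarrow0$,
\[
V_\gamma=J^*-\kappa\gamma+O(\gamma^2),\qquad J_\gamma=J^*+\kappa\gamma+O(\gamma^2).
\]
(b) If $K/N\to0$, then $\|\hat u-u^*\|\to0$ and $\hat V\to J^*$. Conversely, if $\kappa>0$ and $\hat V\to J^*$, then $K/N\to0$.

\noindent(c) Suppose that, $dt\otimes\PP$-a.e., $R_t\ge\eps I$ for a constant $\eps>0$ and $[D^1_t,\dots,D^d_t]$ has rank $n$. If $K/N\to\infty$, then $\hat V\to0$ and $\|\hat u\|\to0$.
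\end{corollary}
\emph{Proof.} (a) Let $y^\circ=a+Lu^*$. Then $b_t^{j*}y^\circ=D^{j\prime}_t\lambda_t$ and $\kappa=E\langle y^\circ,\cW(\Upsilon^{-1})y^\circ\rangle$. Hence $\kappa=0$ if and only if $\rho y^\circ=y^\circ$ a.s. In that case $u^*$ satisfies the optimality condition of (\ref{lim}) and $\Lambda=0$, so $V_\gamma=J^*=J_\gamma$.

If $\kappa>0$, inserting $u^*$ into (\ref{lim}) gives $V_\gamma<J^*$. Equality $J_\gamma=J^*$ would force $u_\gamma=u^*$ and $\Lambda=0$. By (\ref{Lam}) we would get $b^{j*}_ty_\gamma=0$ a.e. Then $y^\circ=(I+\gamma\cW(g))y_\gamma=y_\gamma$, and so $\kappa=0$.

By Lemma \ref{l2}(b), $g$ stays bounded as $\gamma\downarrow0$. Thus $\rho=I-\gamma\cW(g)+O(\gamma^2\Theta^2)$. In turn $g=\Upsilon^{-1}+O(\gamma)$, $u_\gamma=u^*+O(\gamma)$, and
$\Lambda=\gamma\Upsilon^{-1}E\cW^*(y^\circ\otimes y^\circ)\Upsilon^{-1}+O(\gamma^2)$.
Since $J(u_\gamma)=J^*+O(\gamma^2)$, both expansions follow.

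(b) The first claim is Theorem \ref{t2} with $\gamma=0$. For the converse, note that $0\le\hat V\le N^{-1}\sum_i\|a_i\|^2$, so $\hat V$ is uniformly integrable. For fixed $K$, the mean $E\hat V$ is nondecreasing in $N$ \cite{MMW}, because an average of $N+1$ terms is the mean of its leave-one-out averages. Suppose that $K/(NT)\ge\gamma$ along a subsequence, with $0<\gamma<\gamma_c$. Comparing with $\lceil K/(\gamma T)\rceil$ scenarios gives, along this subsequence,
\begin{equation}\label{mono}
\limsup E\hat V\le V_\gamma .
\end{equation}
Since $V_\gamma<J^*$, this excludes $\hat V\to J^*$.

(c) Here $\gamma_c=\infty$, and (\ref{mono}) holds for every $\gamma>0$. As $g\ge\Upsilon^{-1}$, the choice $u=0$ gives
$V_\gamma\le E\langle a,(I+\gamma\cW(\Upsilon^{-1}))^{-1}a\rangle$.
If $y\in\ker\cW(\Upsilon^{-1})$, the rank condition gives $\int_{[t,T]}F_s'y(s)\mu(ds)=0$ for a.e.\ $t$. Then $Q^{1/2}y=0$ $\mu$-a.e., so $y\perp a$. Hence $V_\gamma\to0$ as $\gamma\to\infty$, by dominated convergence. Finally, $\eps\|\hat u\|^2\le\hat V$. \eop

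In case (c), refining the grid makes the method return the zero control and report zero cost. The next result shows that below the threshold the oscillation of $\hat u$ acts on the plant as a new noise.

\begin{corollary}\label{c2}
In the setting of Theorem \ref{t2} let $\gamma<\gamma_c$, and apply $\hat u$ in a new independent scenario. The resulting state converges in law in $C([0,T];\R^n)$ to the solution of
\[
dx=[Ax+Bu_\gamma]dt+\sum_j[C^jx+D^ju_\gamma]dw^j+\sum_jD^j\Lambda^{1/2}d\tilde w^j,\qquad x(0)=x_0,
\]
where the $\tilde w^j$ are $m$-dimensional Brownian motions, independent of each other and of the scenario.
\end{corollary}
\emph{Proof.} Include the training scenarios in $\mathcal F_0$. Put $e=\hat u-u_\gamma$, and reset $e$ to zero if $\|e\|^2>1+\int\tr\Lambda$. Outside this event, whose probability tends to zero, the state is $\Phi(x_0+z^{u_\gamma}+z^e)$.

By (\ref{T1}) and finite-rank approximation, the image of $e$ under any random compact operator tends to zero in probability. So the drift of $z^e$ tends to zero uniformly in time. Likewise, its martingale part $M$ satisfies $\langle M,M^0\rangle_t\to0$ for every square-integrable martingale $M^0$, since $\langle w^j,M^0\rangle$ has a density in $L^2(0,T)$. Conditioning on the new scenario and using (\ref{T1}), we find $\langle M\rangle_t\to\int_0^tv_s\,ds$ in probability, with $v=\sum_j\beta^j\Lambda\beta^{j\prime}$.

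For continuous martingales, these two bracket limits imply stable convergence to $\int_0^\cdot v^{1/2}d\tilde w$ with an independent Brownian motion $\tilde w$ \cite[Theorem IX.7.3]{JS}. Given the scenario, this limit has the same law as $\sum_j\int_0^\cdot\beta^j\Lambda^{1/2}d\tilde w^j$. It\^o's formula gives the stated equation. \eop

For terminal tracking with an unhedgeable component, the threshold is also visible in the true cost.

\begin{assumption}\label{a3}
$R=0$, $Q_t=0$ for $t<T$, and $Q_T=I$. Moreover $\xi_T=\xi^0+\xi^1$, where $\xi^1$ is centered, has covariance at least $\sigma^2I$ with $\sigma>0$, and is independent of $(w,x_0,A,B,C,D,\xi^0)$.
\end{assumption}

\begin{corollary}\label{c3}
Under Assumptions \ref{a1}--\ref{a3}, $\gamma_c\le n/(mT)$. With $c_0$ as in (\ref{gap}),
\[
J_\gamma-J^*\ge\delta\sigma^2\Big(\frac{c_0}{\gamma_c-\gamma}-1\Big),\qquad 0\le\gamma<\gamma_c .
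\]
\end{corollary}
\emph{Proof.} Each $b^j_t$ maps into the copy of $\R^n$ in $\cY$ carried by the point $T$, and this subspace reduces $\rho$. Taking $S=I$ in (\ref{gc}) gives the first claim. Averaging over $\xi^1$ gives
\[
E\cW^*(y_\gamma\otimes y_\gamma)\ge\sigma^2E\cW^*(\rho^2)=\sigma^2\cM g .
\]
By Lemma \ref{l2}(c), $\Lambda\ge\sigma^2\gamma g$. Now use $\Upsilon\ge\delta I$ and (\ref{gap}). \eop

\begin{remark}
Two scalar examples illustrate the results. In both, $n=m=d=1$, $Q_t=0$ for $t<T$, and $Q_T=1$.

(i) Let $dx=Bu\,dt+u\,dw$, $T=1$ and $\xi=0$, with constants $B$, $R$, $x_0$. On the point $T$, the operator $\rho$ is the positive root of $\rho^2+(R+\gamma-1)\rho=R$. Then $\Gamma=R+\rho$ and
\[
u_\gamma=-\frac{Bx_0}{1+B^2+R/\rho},\qquad \Lambda=\frac{\gamma\rho^2[(x_0+Bu_\gamma)^2+u_\gamma^2]}{\Gamma^2-\gamma\rho^2}.
\]
If $\gamma RBx_0\ne0$, then $u_\gamma\ne u^*$, so even the weak limit of the computed control is biased. If $R=0$, then $\gamma_c=1$, $V_\gamma=(1-\gamma)J^*$ and $J_\gamma=J^*/(1-\gamma)$. These are the known formulas for least squares regression \cite{HMRT}.

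(ii) Let $R=0$ and $dx=1_{\{t<\tau\}}u\,dw$, where the stopping time $\tau$ is exponential with rate $q>1/T$. Formula (\ref{gc}) gives
\[
\gamma_c=\min_{0\le s<T}\frac{e^{-qs}}{T-s}=qe^{1-qT}.
\]
The limit of $N/K$ must therefore exceed $e^{qT-1}/(qT)$. With random coefficients, the required number of scenarios can be an arbitrarily large multiple of the number of unknowns.
\end{remark}

\section{Conclusion}

For uniformly convex deterministic LQ control with random coefficients and positive semi-definite weights, we have found the exact range of ratios of time steps to scenarios in which the scenario problem remains uniformly convex. Throughout this range, one system of forward and backward Riccati-type equations gives the bias of the computed control, the noise it injects, and its reported and true costs.

The results are limits without rates, for uniform grids and exactly solved scenarios. We have not determined the behavior of the least-norm control for $\gamma_c\le\gamma<\infty$, and indefinite weights are not covered.

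\end{document}
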